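# One More Latent Dimension — Exact Generators of Bounded Steepness for Densities Bounded Above and Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Generators that fit multimodal data must be steep. Upper bounds on the steepness of an exact fit, in contrast, usually require smoothness or convexity of the data density. We show that two-sided bounds on the density suffice once the latent dimension exceeds the data dimension by one. Every measurable density on $[0,1]^n$ whose supremum is at most $K$ times its infimum is the exact law of a generator with $n+1$ uniform or Gaussian latent coordinates and Lipschitz constant $O(n^3K^5)$. Every reweighting of the standard Gaussian on $\mathbb R^n$ with the same ratio bound $K\ge2$ is an $(nK)^{O(\log K)}$-Lipschitz image of the standard Gaussian on $\mathbb R^{n+1}$. Consequently, a generator whose optimal discriminator stays away from $0$ and $1$ can be made exact with one more latent coordinate and a controlled increase in steepness. For $n\ge2$, the extra coordinate cannot be dropped under the uniform prior, nor under the Gaussian prior for finite-to-one generators. Finally, with $d$ latent coordinates, all these densities on the cube have generators of Hölder smoothness $s$ when $s<d/n$, and some have none when $s>d/n$.

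## 1 Introduction

A Generative Adversarial Network (GAN) represents data as the image of a simple prior under a generator (Goodfellow et al., 2014). The steepness of this map limits what the model can represent. Anonymous (n.d.) uses steepness to explain mode mixture and bounds it from below for generators that fit multimodal data exactly. That paper sets the latent dimension equal to the data dimension, because fewer coordinates make the generated distribution singular. Gao & Li (2025) use steepness to detect collapse during training.

Lower bounds of this kind (see also Tanielian et al., 2020; Salmona et al., 2022; Tam et al., 2026) reflect coarse features of the data, such as its spread and the depth of the valleys between modes. They leave open whether fine structure also forces a generator to be steep. In dimension two and above, the upper bounds that we know of for an exact fit rely on convexity or a modulus of continuity (Dacorogna & Moser, 1990; Caffarelli, 2000; Fathi et al., 2024; Stéphanovitch, 2024). Appendix A reviews this literature.

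We show that the cost of fine structure depends on the latent dimension. Under the uniform prior it can be infinite when the latent and data dimensions agree. With one more coordinate it is bounded, however rough the density is.

### 1.1 Motivation

Suppose that the optimal discriminator $D^*$ of a trained generator takes values in $[0.49,0.51]$. Rejection sampling then corrects the generator at little cost. Poincaré and logarithmic Sobolev inequalities also survive such a reweighting (Holley & Stroock, 1987). Can the correction be built into the generator without making it much steeper? The particle update of the non-saturating GAN gives no such guarantee. It follows $\nabla D^*/D^*$, which the values of $D^*$ do not control.

A volume count shows why the latent dimension $d$ matters. A data cell of side $h$ has mass about $h^n$, so a latent box of the same mass has side about $h^{n/d}$. A generator of steepness $\Lambda$ needs a layer of width $h/\Lambda$ to pass from one cell to the next. This layer takes a fraction of about $h^{1-n/d}/\Lambda$ of the box. These fractions are summable over dyadic scales exactly when $d>n$.

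The difficulty is that the layers also produce samples, and an exact fit must account for all of them. We arrange that they have a small density *everywhere*, and subtract it from the target. Table 1 summarizes the outcome.

Table 1: Exact generation from the uniform prior of all densities on $[0,1]^n$, $n\ge2$, with $\sup\rho\le K\inf\rho$, $K>1$.

| Latent dimension | Steepness | Attainable Hölder exponents |
|---|---|---|
| $d=n$ | may be infinite | every $s<1$, no $s\ge1$ |
| $d=n+1$ | $O(n^3K^5)$ | every $s<1+1/n$, no $s>1+1/n$ |
| $d>n+1$ | $O(n^3K^5)$ | every $s<d/n$, no $s>d/n$ |

### 1.2 Our Contributions

**A bounded perturbation principle for Lipschitz generators.** In section 4, we generate every reweighting of the uniform or Gaussian distribution that is bounded above and below, using one extra coordinate. For a fixed ratio bound, the steepness is polynomial in the dimension. This is our main result.

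**An obstruction without the extra coordinate.** In section 3, we show that for $n\ge2$ the principle fails with $n$ uniform latent coordinates. With $n$ Gaussian coordinates, it fails for finite-to-one generators.

**The exchange rate between latent dimension and smoothness.** In section 5, we identify $d/n$ as the critical Hölder exponent for densities on the cube that are bounded above and below.

## 2 Preparatory Work

This section fixes the notation and relates discriminators to reweightings of the prior. The theorems are proved in appendix B.

### 2.1 How to Measure the Regularity of a Generator?

Let $\lambda_d$ be the uniform distribution on $[0,1]^d$ and $\gamma_d$ the standard Gaussian on $\mathbb R^d$. The Gaussian distribution function $\Phi$, applied coordinatewise, pushes $\gamma_d$ to $\lambda_d$. It is $1$-Lipschitz and all its derivatives are bounded. We write $|E|$ for Lebesgue measure.

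**Definition 2.1.** *The steepness $\mathcal S(g)$ is the Euclidean Lipschitz constant of $g$. Let $s=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. The norm $\|g\|_s$ is the sum of the supremum norms of the derivatives of orders $0,\dots,m$ and the $\alpha$-Hölder constants of those of order $m$.*

Anonymous (n.d.) uses the largest entry of the Jacobian. For continuously differentiable maps, the two notions of steepness differ by a factor of at most $\sqrt{nd}$.

**Definition 2.2.** *For $K\ge1$, let $\mathcal D_n(K)$ be the set of Borel probability densities $\rho$ on $[0,1]^n$ with $\sup\rho\le K\inf\rho$.*

Such a density takes values in $[1/K,K]$.

### 2.2 Rethinking the Discriminator as a Change of Prior

Let $p_g=g_\#p_z$, and suppose that $p_{\rm data}$ has density $r$ with respect to $p_g$. The optimal discriminator is $D^*=r/(1+r)$, and

$$g_\#\big((r\circ g)\,p_z\big)=p_{\rm data}.\tag{1}$$

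To correct $g$, it therefore suffices to generate the reweighted prior $(r\circ g)p_z$.

## 3 The First Regime — As Many Latent Dimensions as Data Dimensions

A map is *finite-to-one* if every point has finitely many preimages. Normalizing flows have this property, as do generators that are injective on each of finitely many pieces.

**Theorem 3.1.** *Let $n\ge2$ and $K>1$. There is $\rho\in\mathcal D_n(K)$ with the following properties.*

*(i) No Lipschitz map on $[0,1]^n$ pushes $\lambda_n$ to $\rho\lambda_n$.*

*(ii) No locally Lipschitz finite-to-one map on $\mathbb R^n$ pushes $\gamma_n$ to $\rho\lambda_n$ or to $(\rho\circ\Phi)\gamma_n$.*

*Moreover, there are smooth densities in $\mathcal D_n(K)$ for which the least steepness of an exact generator from $\lambda_n$ tends to infinity.*

The theorem adapts the obstruction of Burago & Kleiner (1998) and McMullen (1998). Non-injective maps are handled as in Dymond et al. (2018), who treat transport in the opposite direction. We include a short complete proof. Since $K$ may be arbitrarily close to $1$, the obstruction does not come from deep valleys between modes.

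## 4 The Second Regime — One More Latent Dimension

### 4.1 Densities on the Cube

**Theorem 4.1.** *For every $n\ge1$, $K\ge1$ and $\rho\in\mathcal D_n(K)$, there is $g:[0,1]^{n+1}\to[0,1]^n$ with*

$$g_\#\lambda_{n+1}=\rho\lambda_n,\qquad \mathcal S(g)\le3\cdot10^5\,n^3K^5.$$

*It is a uniform limit of continuous piecewise affine maps with the same steepness bound. The map $g\circ\Phi$ generates $\rho\lambda_n$ from $\gamma_{n+1}$ and obeys this bound too.*

The generator is a limit of folds. At each step we halve a data box and cut the corresponding latent box in two. On each latent part, we fold one half of the data box onto the other. Folding can at most double a density, which controls the samples produced by the transition layers.

By theorems 3.1 and 4.1, for $n\ge2$ and $K>1$, the least number of uniform coordinates from which all of $\mathcal D_n(K)$ can be generated by Lipschitz maps is exactly $n+1$.

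### 4.2 Reweightings of the Gaussian

**Theorem 4.2.** *Let $n\ge1$ and $K\ge2$. Let $\rho$ be a Borel probability density with respect to $\gamma_n$, with $\sup\rho\le K\inf\rho$. There is $g:\mathbb R^{n+1}\to\mathbb R^n$ with*

$$g_\#\gamma_{n+1}=\rho\gamma_n,\qquad \mathcal S(g)\le(nK)^{C\log K},$$

*where $C$ is an absolute constant.*

This is a transport counterpart of the Holley–Stroock principle, although our constant depends on the dimension. It does not follow from theorem 4.1 by composition, because $\Phi^{-1}$ is not Lipschitz. We first match the masses of a family of cubes that shrink toward infinity, and then fold within each cube.

### 4.3 Consequences for GANs

**Corollary 4.3.** *Let $g$ be a Lipschitz generator with prior $\lambda_m$ or $\gamma_m$. Suppose that $p_{\rm data}\ll p_g$ and that $\delta\le D^*\le1-\delta$ holds $p_g$-almost everywhere, where $0<\delta<1/2$. Then $p_{\rm data}$ is the exact law of a generator $\tilde g$ with prior $\lambda_{m+1}$ or $\gamma_{m+1}$, respectively, and*

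$$\mathcal S(\tilde g)\le3\cdot10^5\,m^3\delta^{-10}\,\mathcal S(g)\qquad\text{or}\qquad \mathcal S(\tilde g)\le(m/\delta)^{C\log(1/\delta)}\,\mathcal S(g).$$

*Proof.* After a change on a null set, $r\circ g$ satisfies the ratio bound with $K=\delta^{-2}$. Generate $(r\circ g)p_z$ by theorem 4.1 or 4.2, compose with $g$, and use (1). □

The factor depends neither on the data dimension nor on any derivative of the discriminator.

**Corollary 4.4.** *Let $p_{\rm data}$ have a density at most $b$ on $[0,1]^n$, and let $0<\varepsilon<1$. Some generator with prior $\lambda_{n+1}$ or $\gamma_{n+1}$ and steepness at most $3\cdot10^5n^3(b/\varepsilon)^5$ has law exactly $(1-\varepsilon)p_{\rm data}+\varepsilon\lambda_n$.*

*Proof.* This mixture has density between $\varepsilon$ and $b$. Apply theorem 4.1. □

Thus at most an $\varepsilon$ fraction of the samples falls outside the modes, and every set keeps at least a $1-\varepsilon$ fraction of its true mass. Given $b$, the number and shapes of the modes play no role.

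## 5 The Third Regime — Many More Latent Dimensions

Further coordinates make the generator smoother, even though the density remains merely measurable.

**Theorem 5.1.** *Let $n,d\ge1$, $K>1$ and $s>0$. Let the prior $p_z$ be $\lambda_d$ or $\gamma_d$.*

*(i) If $s<d/n$, every $\rho\in\mathcal D_n(K)$ satisfies $\rho\lambda_n=g_\#p_z$ for some $g$ with $\|g\|_s\le C(n,d,s,K)$.*

*(ii) If $s>d/n$, some continuous $\rho\in\mathcal D_n(K)$ has no such generator with $\|g\|_s<\infty$.*

In particular, $n+1$ coordinates give continuously differentiable generators, and $kn+1$ coordinates give $k$ continuous derivatives. Folds are not differentiable, so part (i) needs a different construction. It moves small latent cubes as particles and spreads the transition layers by smooth random perturbations.

## 6 Conclusion

Matching the latent dimension to the data dimension does not guarantee an exact fit of finite steepness from the uniform prior. With one more coordinate, two-sided bounds on the density ratio suffice, for both uniform and Gaussian priors. For densities on the cube, further coordinates buy smoothness up to the exponent $d/n$. Appendix C discusses the limitations and open questions.

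## References

Anonymous. Magnifying the three phases of GAN training — fitting, refining and collapsing. Manuscript under review, n.d.

B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.

S. M. Bates. On the image size of singular maps. I. *Proc. Amer. Math. Soc.*, 114, 1992.

M. Bonk and B. Kleiner. Rigidity for quasi-Möbius group actions. *J. Differential Geom.*, 61, 2002.

D. Burago and B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.*, 8, 1998.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

M. Colombo, A. Figalli, and Y. Jhaveri. Lipschitz changes of variables between perturbations of log-concave measures. *Ann. Sc. Norm. Super. Pisa*, 17, 2017.

B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C*, 7, 1990.

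M. Dymond, V. Kaluža, and E. Kopecká. Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant. *Geom. Funct. Anal.*, 28, 2018.

M. Fathi, D. Mikulincer, and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *Calc. Var. Partial Differential Equations*, 63, 2024.

W. Gao and M. Li. Evolution of discriminator and generator gradients in GAN training: From fitting to collapse. *Transactions on Machine Learning Research*, 2025.

D. Geman and J. Horowitz. Occupation densities. *Ann. Probab.*, 8, 1980.

I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

T. Issenhuth, U. Tanielian, J. Mary, and D. Picard. Unveiling the latent space geometry of push-forward generative models. *ICML*, 2023.

R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.*, 14, 1979.

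Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

C. T. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.*, 8, 1998.

D. Mikulincer and Y. Shenfeld. The Brownian transport map. *Probab. Theory Related Fields*, 190, 2024.

J. Neeman. Lipschitz changes of variables via heat flow. Preprint, 2022.

A. Salmona, V. de Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

A. Stéphanovitch. Smooth transport map via diffusion process. Preprint, 2024.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: A no GAN's land. *ICML*, 2020.

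Y. Yang, Z. Li, and Y. Wang. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145, 2022.

## A Additional Literature Review

**Latent dimension in generative models.** Bailey & Telgarsky (2018) and Yang et al. (2022) approximate distributions from low-dimensional noise, with generators that grow steeper as the error decreases. Issenhuth et al. (2023) relate precision to the latent dimension and the number of disconnected modes. We study exact generation with a uniform bound on steepness.

**Lipschitz transport.** Caffarelli (2000) treats uniformly log-concave targets. Colombo et al. (2017) and Neeman (2022) allow perturbations with a one-sided bound on second derivatives. Fathi et al. (2024) allow log-Lipschitz perturbations, and Stéphanovitch (2024) allows Hölder ones. Mikulincer & Shenfeld (2024) use an infinite-dimensional Gaussian source for log-concave targets and Gaussian mixtures. Several of these results have dimension-free constants. Ours do not, but they need no regularity of the perturbation.

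**Singular maps.** Our nested boxes come from Kaufman (1979), who maps a cube onto a square with a $C^1$ map of rank at most one. The exponent $d/n$ is familiar from the study of critical values in Sard's theorem (see Bates, 1992). Those constructions prescribe the *image* of the map. Kaufman's sends the transition layers onto curves, so its law has a singular part. The new steps here are the pointwise control of the density of the layers and the exact balance of mass. The random perturbation in appendix B.6 is modeled on occupation densities of Gaussian fields (Geman & Horowitz, 1980).

## B Proofs of the Theorems

### B.1 Lipschitz Inverse Branches

The next lemma follows ideas of Bonk & Kleiner (2002) and Dymond et al. (2018).

**Lemma B.1.** *Let $g:(0,1)^n\to\mathbb R^n$ be locally Lipschitz and finite-to-one, with $g_\#\lambda_n=\rho\lambda_n$ and $\rho\le K$. There are an open ball $T\subset(0,1)^n$ and Lipschitz maps $h_1,\dots,h_N:T\to\mathbb R^n$ with $\rho=\sum_i\det Dh_i$ almost everywhere on $T$.*

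*Proof.* Call $z$ *regular* if $Dg(z)$ exists and is invertible. By the area formula, the nonregular points have a null image. Since $g_\#\lambda_n$ has a density, they form a null set. At a regular point $z$, the local degree is $\pm1$. Hence $g$ is *open at $z$*: it maps neighborhoods of $z$ to neighborhoods of $g(z)$.

Say that an open ball is *$N$-covered* if it lies in the image of each of $N$ disjoint compact sets. Some ball is $1$-covered. If, for every $N$, every $N$-covered ball contained an $(N+1)$-covered ball, nested balls would give a point with infinitely many preimages. Hence some ball $T$ is $N$-covered, by sets $C_1,\dots,C_N$, and contains no $(N+1)$-covered ball.

The open set $g^{-1}(T)\setminus\bigcup_iC_i$ is empty. Otherwise, a small closed ball around one of its regular points would supply an additional compact set. Thus $g^{-1}(T)$ is the disjoint union of the open sets $U_i=g^{-1}(T)\cap C_i$.

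We claim that if $g$ is open at $z\in U_i$, then $g(z)$ has no other preimage $z'\in U_i$. Otherwise, take disjoint closed balls $B,B'\subset U_i$ centered at $z,z'$. A regular point $w$ close to $z'$ has $g(w)$ in the interiors of both $g(B)$ and $g(B')$. Replacing $C_i$ by $B,B'$ gives an $(N+1)$-covered ball in $T$, a contradiction.

Now let $z\in U_i$ be arbitrary. Since fibers are finite, every small closed ball $B$ around $z$ has $g(z)\notin g(\partial B)$. Choose a regular $w\in B$ with $g(w)$ in the same component of $\mathbb R^n\setminus g(\partial B)$ as $g(z)$. By the claim, $w$ is the only preimage of $g(w)$ in $B$. The degree on that component is therefore $\pm1$, so $g$ is open at $z$. By the claim again, $g:U_i\to T$ is a homeomorphism. Let $h_i$ be its inverse.

Let $L$ be a Lipschitz constant of $g$ on a neighborhood of $\bigcup_iC_i$. Take $y,y'\in T$ at a small distance $t$. The curve $h_i([y,y'])$ contains at least $|h_i(y)-h_i(y')|/(2t)$ points at mutual distance at least $2t$. Their open $t$-balls are disjoint and map into the ball of radius $(L+1)t$ around $y$. There are thus at most $K(L+1)^n$ such points, and $h_i$ is Lipschitz.

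The area formula gives $\rho=\sum_i|\det Dh_i|$ on $T$. The determinant of each homeomorphism $h_i$ has one sign, which we make nonnegative by a reflection. Finally, $T$ is open and lies in the support of $g_\#\lambda_n$, so $T\subset(0,1)^n$. □

### B.2 A Density That Is Not a Sum of Jacobians

*Proof of theorem 3.1.* List the segments $[x,x+\ell e_1]\subset(0,1)^n$ with rational endpoints so that each occurs infinitely often. Along the $k$th segment place a strip

$$S_k=x+[0,\ell]\times[0,\ell/N_k]^{n-1}\subset(0,1)^n,$$

made of an even number $N_k$ of cubes. Since $n\ge2$, we can choose the $N_k$ so that $\sum_{l>k}|S_l|\le|S_k|/k$. Almost every point lies in finitely many strips. Set $f=(-1)^j$ if the point lies in the $j$th cube of the last strip containing it, and $f=0$ if there is no such strip. Put $\rho=1+\eta(f-\int f)$, with $\eta>0$ so small that $\rho\in\mathcal D_n(K)$.

Fix a nonzero smooth $\psi\ge0$ with compact support in $(0,1)^n$. Let $u_k$ be the sum of its rescaled copies on the cubes of $S_k$, with signs $(-1)^j$. Then $\int u_k=0$ and

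$$|S_k|^{-1}\int u_k\rho\longrightarrow\eta\int\psi>0.\tag{2}$$

Suppose that $\rho=\sum_i\det Dh_i$ on a ball $T$, with $h=(h_1,\dots,h_N)$ being $L$-Lipschitz. Let $a$ be the supremum of $|h(x+\ell e_1)-h(x)|/\ell$ over segments in $T$. Given $\varepsilon>0$, choose a rational segment whose difference quotient $v$ has $|v|^2\ge a^2-\varepsilon$.

On the strips along this segment, the average of $\partial_1h$ tends to $v$, while $|\partial_1h|\le a$. For large $k$ among these strips,

$$|S_k|^{-1}\int_{S_k}|\partial_1h-v|^2\le2\varepsilon.$$

Pair consecutive cubes $Q,Q'=Q+we_1$ of $S_k$, where $w=\ell/N_k$. On $Q$ put $h'(y)=h(y+we_1)-wv$. Then

$$\int_Q|h'-h|\le w\int_{Q\cup Q'}|\partial_1h-v|.$$

Replacing the rows of the determinant one at a time and integrating by parts gives

$$\Big|\int_Q\psi_Q(\det Dh_i'-\det Dh_i)\Big|\le nL^{n-1}\int_Q|\nabla\psi_Q|\,|h'-h|,$$

where $\psi_Q$ is the copy of $\psi$ on $Q$. Summing over $i$ and over the pairs yields $|\int u_k\rho|\le C\sqrt\varepsilon\,|S_k|$, with $C$ independent of $\varepsilon$ and $k$. This contradicts (2).

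By lemma B.1, no locally Lipschitz finite-to-one map on $(0,1)^n$ generates $\rho\lambda_n$. Composition with $\Phi$ and $\Phi^{-1}$ proves (ii).

For (i), an $L$-Lipschitz generator is automatically finite-to-one on $(0,1)^n$. Indeed, small disjoint $t$-balls around $N$ preimages of a point map into one ball of radius $Lt$, so $N\le KL^n$.

Finally, the periodic mollifications of $\rho$ belong to $\mathcal D_n(K)$ and converge weakly to $\rho$. If a subsequence had generators of bounded steepness, the Arzelà–Ascoli theorem would contradict (i). □

### B.3 The Folding Construction

Write latent points as $z=(z_0,z_1,\dots,z_n)$, and fix a slope $\Lambda$. All boxes are closed and axis-parallel. A *zigzag onto* $[p,p+r]$ is a function

$$t\mapsto p+\operatorname{dist}(\Lambda t-c,\,2r\mathbb Z),\qquad c\in\mathbb R.$$

It pushes Lebesgue measure on an interval of length $b$ to a measure with density at most $b/r+2/\Lambda$. If $b\le r/\Lambda$, the density is at most $2/\Lambda$. A *zigzag onto a box* in $\mathbb R^n$ is a map $Z(z)=(Z_1(z_1),\dots,Z_n(z_n))$ whose components are zigzags onto the sides.

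For $0\le t\le r/2$, define the partial folds of $[p,p+r]$ into itself by

$$F^-_t(x)=\min\{x,\,2(p+r-t)-x\},\qquad F^+_t(x)=\max\{x,\,2(p+t)-x\}.$$

They are $1$-Lipschitz in $x$ and $2$-Lipschitz in $t$, and they at most double the supremum of a density. At $t=0$ they are the identity. At $t=r/2$ they turn a zigzag onto the interval into a zigzag onto its left or right half, respectively.

**Lemma B.2.** *Let $K\ge1$ and $\Lambda\ge10^5n^3K^5$. Let $B_0\subset\mathbb R^{n+1}$ be a box with all sides at least $1/2$, and let $Q_0=[0,1]^n$. Let $\alpha,\beta$ be measures of equal mass on $B_0,Q_0$, with densities in $[1,K]$. For every zigzag $Z^0$ onto $Q_0$, there is a $3\Lambda$-Lipschitz map $g:B_0\to Q_0$ with $g_\#\alpha=\beta$ and $g=Z^0$ on $\partial B_0$. It is a uniform limit of $3\Lambda$-Lipschitz piecewise affine maps.*

*Proof.* Halve $Q_0$ repeatedly, cycling through the coordinates. A box of level $j$ has volume $2^{-j}$. Its sides equal $r_j$ or $r_j/2$, where $r_j=2^{-\lfloor j/n\rfloor}$, and the next side to be halved has length $r_j$. Put

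$$s_j=\frac{2^{-j/(n+1)}}{16K^3},\qquad \omega_j=\frac{r_j}{\Lambda s_j},\qquad \varepsilon_j=22(n+1)K^2\omega_j.$$

We have $\omega_j\le32K^3\Lambda^{-1}2^{-j/(n(n+1))}$. Since $1-2^{-x}\ge x/2$ on $[0,1]$,

$$\omega_j\le\frac1{2(n+1)},\qquad \sum_j\varepsilon_j\le\frac{1408\,n(n+1)^2K^5}{\Lambda}\le\frac18.\tag{3}$$

We construct $3\Lambda$-Lipschitz piecewise affine maps $g_j$, together with disjoint boxes $B_Q$ indexed by the boxes $Q$ of level $j$. They satisfy the following.

(a) On $B_Q$, the map $g_j$ is a zigzag onto $Q$. All sides of $B_Q$ are at least $s_j$.

(b) Let $\beta_j$ be $\beta$ minus the image under $g_j$ of the part of $\alpha$ outside $\bigcup_QB_Q$. Then $\beta_j$ has density between $1-\sum_{l<j}\varepsilon_l$ and $K$, and $\alpha(B_Q)=\beta_j(Q)$.

Start with $g_0=Z^0$ and $B_{Q_0}=B_0$. For the inductive step, fix $Q$ of level $j$. Write $B=B_Q$, and let $Z$ be the zigzag on $B$. Let $Q^\pm$ be the halves of $Q$, separated in coordinate $i$. By (b),

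$$|Q|/(2K)\le|B|\le K|Q|.$$

**Cutting and folding.** Let $\theta_0=1/(8K^2)$ and $\theta\in[\theta_0,1-\theta_0]$. Cut a longest side of $B$ in proportions $\theta,1-\theta$, obtaining $B^-,B^+$. That side has length at least $2^{-j/(n+1)}/(2K)$, so all sides of $B^\pm$ are at least $s_j$.

On $B^\pm$, define $g^\theta$ by replacing the $i$th component of $Z$ with

$$F^\pm_{t(z)}(Z_i(z_i)),\qquad t(z)=\min\{\Lambda\operatorname{dist}(z,\partial B^\pm),\,r_j/2\}.$$

This map is piecewise affine and $3\Lambda$-Lipschitz. It takes values in $Q$ and equals $Z$ on $\partial B^\pm$.

Remove from $B^\pm$ the boundary layer of width $r_j/(2\Lambda)$, and call the remaining box $B_{Q^\pm}$. There $g^\theta$ is a zigzag onto $Q^\pm$. By (3), its sides are at least $(1-\omega_j)s_j\ge s_{j+1}$.

**The density of the layers.** Let $a_1,\dots,a_n$ be the sides of $Q$, and $b_0,\dots,b_n$ those of $B^\pm$. Divide the layer into $2(n+1)$ pieces according to the nearest face. On the piece of a face $z_m=\text{const}$, the parameter $t$ is an affine function of $z_m$ with slope $\pm\Lambda$. For an upper bound, use this formula on the whole slab along the face.

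For $l\notin\{0,m\}$, the component $Z_l$ pushes Lebesgue measure on its side to a density at most

$$\frac{b_l}{a_l}+\frac2\Lambda\le\frac{b_l}{a_l}\Big(1+\frac1n\Big).$$

We fix $z_m$, integrate the other coordinates, and then integrate $z_m$. There are three cases.

- If $m=0$, the fold contributes a factor $2$, and integration in $z_0$ contributes $r_j/(2\Lambda)$.
- If $m\notin\{0,i\}$, the fold contributes $2$. The $m$th output has density at most $2/\Lambda$, because the slab has width at most $a_m/\Lambda$.
- If $m=i$, the $i$th output equals either $Z_i(z_i)$ or $\text{const}\pm2\Lambda z_i-Z_i(z_i)$. The second function is monotone with slope at least $\Lambda$ in absolute value. This output therefore has density at most $3/\Lambda$.

In every case, the image of Lebesgue measure on the piece has density at most $4e\,\omega_j|B^\pm|/|Q|$. Sum over the pieces and use the bound $K$ on the density of $\alpha$. The image $\tau_Q$ of the part of $\alpha$ in the two layers has density at most $8e(n+1)K^2\omega_j\le\varepsilon_j$.

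**Choosing the cut.** Let $M(\theta)=\alpha\{z\in B:g^\theta(z)\in Q^-\}$. The value $g^\theta(z)$ is continuous in $\theta$, and the image measure has a density. Hence $M$ is continuous. Moreover,

$$M(\theta_0)\le K^2\theta_0|Q|+\varepsilon_j|Q|\le|Q|/4\le\beta_j(Q^-).$$

The same estimate at the other endpoint gives $\alpha(B)-M(1-\theta_0)\le\beta_j(Q^+)$. Since $\alpha(B)=\beta_j(Q)$, some $\theta$ has $M(\theta)=\beta_j(Q^-)$. For this choice,

$$\alpha(B_{Q^\pm})=\beta_j(Q^\pm)-\tau_Q(Q^\pm).$$

Define $g_{j+1}=g^\theta$ on each $B_Q$ and $g_{j+1}=g_j$ elsewhere. The boundary values agree, so the Lipschitz bound is preserved. Properties (a) and (b) hold with $\beta_{j+1}=\beta_j-\sum_Q\tau_Q$.

**The limit.** We have $|g_{j+1}-g_j|\le r_j$, so $g_j$ converges uniformly to a $3\Lambda$-Lipschitz map $g$ with the required boundary values. By (a) and (b), the measures $(g_j)_\#\alpha$ and $\beta$ agree on every box of level $j$. Therefore $g_\#\alpha=\beta$. □

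*Proof of theorem 4.1.* Divide $\lambda_{n+1}$ and $\rho\lambda_n$ by $\inf\rho$. Both densities then lie in $[1,K]$. Apply lemma B.2 with $\Lambda=10^5n^3K^5$. □

### B.4 Gaussian Reweightings with a Gradient Bound

In this subsection, $c,C$ denote positive absolute constants.

**Lemma B.3.** *Let $A\ge1$ and $M\ge2$. Let $f$ be a locally Lipschitz probability density with respect to $\gamma_n$, with $M^{-1}\le f\le M$ and $|\nabla f(x)|\le A(1+|x|)$. Some $T:\mathbb R^n\to\mathbb R^n$ satisfies $T_\#\gamma_n=f\gamma_n$ and $\mathcal S(T)\le(AMn)^{C\log M}$.*

*Proof.* **The globally Lipschitz case.** First assume that $f$ is $L$-Lipschitz, with $L\ge1$. We use the reverse heat flow of Kim & Milman (2012), with estimates in the manner of Neeman (2022) and Fathi et al. (2024).

Let $P_tf(x)=\mathbb Ef(Y)$, where $Y=e^{-t}x+\sqrt\sigma\,\xi$, $\sigma=1-e^{-2t}$ and $\xi\sim\gamma_n$. For a unit vector $w$,

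$$\partial_w^2P_tf=\frac{e^{-2t}}\sigma\,\mathbb E\big[f(Y)(\langle\xi,w\rangle^2-1)\big]=\frac{e^{-2t}}{\sqrt\sigma}\,\mathbb E\big[\partial_wf(Y)\langle\xi,w\rangle\big].$$

The weight $f(Y)/P_tf$ is at most $M^2$. By Jensen's inequality for $e^{\langle\xi,w\rangle^2/4}$, the weighted mean of $\langle\xi,w\rangle^2$ is at most $4\log(\sqrt2M^2)\le10\log M$. Hence $\nabla^2\log P_tf\preceq\vartheta_tI$, where

$$\vartheta_t=e^{-2t}\min\Big\{\frac{10\log M}\sigma,\frac{LM}{\sqrt\sigma}\Big\},\qquad \int_0^\infty\vartheta_t\,dt\le1+10\log M\log(LM).$$

For the last bound, split the integral at $\sigma=(LM)^{-2}$.

The measures $(P_tf)\gamma_n$ solve the continuity equation with velocity $-\nabla\log P_tf$. This field is smooth with bounded derivatives for $t$ away from $0$. Its backward flow from $t_1$ to $t_0>0$ pushes $(P_{t_1}f)\gamma_n$ to $(P_{t_0}f)\gamma_n$, and has Lipschitz constant at most $\exp\int\vartheta_t\,dt$.

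Let $t_0\to0$ and $t_1\to\infty$. Tightness and the Arzelà–Ascoli theorem give a map from $\gamma_n$ to $f\gamma_n$ with steepness at most $e(LM)^{10\log M}$.

**Reduction to that case.** Use polar coordinates $x=r\theta$. Put $\chi(r)=r^{n-1}e^{-r^2/2}$ and $R_0=2\sqrt n$. For $r\ge R_0$, we have $-r\le(\log\chi)'\le-3r/4$. Consequently,

$$\frac{c\chi(r)}r\le\int_r^\infty\chi\le\frac{C\chi(r)}r,\qquad \int_r^\infty u^2\chi(u)\,du\le Cr\chi(r).\tag{4}$$

Let $\zeta(r)=\min\{1,(r-R_0)_+\}$, and define

$$m(\theta)=\frac{\int f(r\theta)\zeta\chi\,dr}{\int\zeta\chi\,dr},\qquad \tilde f(r\theta)=(1-\zeta(r))f(r\theta)+\zeta(r)m(\theta).$$

Then $M^{-1}\le\tilde f\le M$. The measures $\tilde f\gamma_n$ and $f\gamma_n$ have the same mass on each ray, and they agree for $r\le R_0$.

The bounds on $(\log\chi)'$ give $\int\zeta\chi\ge c\chi(R_0)/R_0^2$ and $\int r^2\zeta\chi\le C\chi(R_0)$. Thus $m$ is $CAR_0^2$-Lipschitz on the sphere, and $\tilde f$ is $C(M+A\sqrt n)$-Lipschitz on $\mathbb R^n$. The first case applies to $\tilde f$.

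It remains to move $\tilde f\gamma_n$ to $f\gamma_n$ along rays. For $v\in\{f,\tilde f\}$ and $r\ge R_0$, put

$$\Psi_v(r,\theta)=-\log\int_r^\infty v(u\theta)\chi(u)\,du.$$

Both functions $v(u\,\cdot)$ are $CAu^2$-Lipschitz on the sphere. By (4),

$$cM^{-2}r\le\partial_r\Psi_v\le CM^2r,\qquad |\nabla_\theta\Psi_v|\le CAMr^2.$$

The two functions $\Psi_v$ agree at $R_0$. Define $R(r,\theta)$ by $\Psi_f(R,\theta)=\Psi_{\tilde f}(r,\theta)$ for $r\ge R_0$, and by $R=r$ otherwise.

Integrating the radial bounds gives $cM^{-2}\le R/r\le CM^2$. Implicit differentiation then gives $\partial_rR\le CM^6$ and $|\nabla_\theta R|\le CAM^5r$. So $r\theta\mapsto R\theta$ is $CAM^6$-Lipschitz and pushes $\tilde f\gamma_n$ to $f\gamma_n$. Compose the two maps. □

### B.5 Arbitrary Bounded Reweightings of the Gaussian

*Proof of theorem 4.2.* **The cells.** Tile $\mathbb R^n$ by the maximal dyadic cubes $W$ satisfying

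$$\operatorname{diam}(W)\big(1+\max_W|x|\big)\le1.$$

The Gaussian density varies by a factor of at most $e$ on each $W$. Maximality gives $\operatorname{diam}(W)\ge1/(6(1+|x|))$ for $x\in W$, so the tiling is locally finite. Call the $2^n$ dyadic children of each $W$ *cells*. A cell $Q$ has side $\ell_Q\ge1/(12\sqrt n(1+|x|))$ for $x\in Q$, and $1/\ell_Q$ is an integer.

**Matching their masses.** Let $\psi_Q=\min\{1,4n\operatorname{dist}(\cdot,Q^c)/\ell_Q\}$. It equals $1$ on at least half of $Q$, so $\int\psi_Q\,d\gamma_n\ge\gamma_n(Q)/(2e)$. We can therefore choose $c_Q\in[0,2eK]$ such that

$$f=\frac1K+\sum_Qc_Q\psi_Q$$

satisfies $\int_Qf\,d\gamma_n=\int_Q\rho\,d\gamma_n$ for every cell. Lemma B.3 applies with $M=7K$ and $A=270Kn^{3/2}$. It gives $T$ with $T_\#\gamma_n=f\gamma_n$ and $\mathcal S(T)\le(nK)^{C\log K}$.

**Folding within a cell.** We next construct $G:[0,1]\times\mathbb R^n\to\mathbb R^n$ that pushes $\lambda_1\otimes f\gamma_n$ to $\rho\gamma_n$.

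Fix a cell $Q\subset W$ and rescale $[0,\ell_Q]\times Q$ to $[0,1]^{n+1}$, with coordinates $(u,x)$. Reflect coordinates so that the faces of $Q$ in $\partial W$ become $\{x_i=0\}$. After multiplication by a common constant, the source and target densities lie in $[2,K_1]$, where $K_1=40K^2$. Their masses are equal.

Let $\Lambda$ be the least odd integer that is at least $10^5n^3K_1^5$. For $0\le\tau\le1$, define

$$H_\tau(y)=\begin{cases}\operatorname{dist}(\Lambda y,2\tau\mathbb Z),&0\le y\le\tau,\\ y,&\tau\le y\le1.\end{cases}$$

Since $\Lambda$ is odd, $H_\tau$ is continuous, fixes $0$ and $1$, and preserves Lebesgue measure. It is $\Lambda$-Lipschitz in $y$ and $(\Lambda+1)$-Lipschitz in $\tau$. Put

$$G_0(u,x)=\big(H_{\tau(x)}(x_i)\big)_{i=1}^n,\qquad \tau(x)=\min\{1,\Lambda\min_ix_i\}.$$

This map is $3\sqrt n\Lambda^2$-Lipschitz. On $B_0=[0,1]\times[1/\Lambda,1]^n$, it is a zigzag onto $[0,1]^n$.

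Outside $B_0$, consider the region where $x_m$ is the smallest coordinate. The $m$th output there is $\Lambda x_m$. For fixed $x_m$, the other outputs are measure-preserving functions of their coordinates. Hence the source mass outside $B_0$ has an image with density at most $nK_1/\Lambda\le1$.

Subtract this image from the target. The remainder has density in $[1,K_1]$ and has the mass of the source on $B_0$. Define $G$ on $B_0$ by lemma B.2 with boundary values $G_0$, and let $G=G_0$ elsewhere.

**Gluing.** On $\{u=0\}$ and $\{u=1\}$, the map $G$ equals $G_0$, which does not depend on $u$. Undo the rescaling and extend $G$ to $[0,1]\times Q$ with period $\ell_Q$ in $u$.

Over $\partial W$, we have $\tau=0$ and $G(u,x)=x$. Over a face $\{x_i=1\}$ between two cells of $W$, both definitions equal $G_0$, and they agree because $H_\tau(1)=1$. Thus $G$ is continuous, and hence $3\sqrt n\Lambda^2$-Lipschitz on $[0,1]\times\mathbb R^n$.

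The generator $g(z_0,z)=G(\Phi(z_0),T(z))$ has the required law and steepness. □

### B.6 Smooth Generators Below the Critical Exponent

*Proof of theorem 5.1(i).* Composition with $\Phi$ reduces the claim to $p_z=\lambda_d$. Write $\mu=\rho\lambda_n$. Choose positive integers $p,q$ with $s<p/q<d/n$, and $\eta\in(0,1]$ with $s(q+\eta)<p$. For a small $\varepsilon>0$, put

$$h_k=2^{-pk},\qquad \varepsilon_k=\varepsilon2^{-\eta k},\qquad t_k=(\varepsilon2^{-k})^{1/3}.$$

The constants $c,C$ below depend on $n,d,s,K$, but not on $\varepsilon$ or $k$. We take $\varepsilon$ small in terms of them.

Choose $\ell_0$ with $1/\ell_0$ an integer and $\ell_0^d\le\varepsilon$. Put $\ell_{k+1}=(1-\varepsilon_k)2^{-q}\ell_k$. Since $qd\ge pn+1$,

$$c\ell_02^{-qk}\le\ell_k,\qquad \ell_k^d\le\varepsilon2^{-k}h_k^n.\tag{5}$$

The *$k$-cells* are the half-open grid cubes of side $h_k$ in the data cube. Let $\kappa_k$ be the density of $(h_{k+1}/4)\tanh\xi$, where $\xi\sim\gamma_n$ and $\tanh$ acts coordinatewise. It is bounded by $Ch_k^{-n}$ and is $Ch_k^{-n-1}$-Lipschitz. It is at least $ch_k^{-n}$ on a cube of side $ch_k$.

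**The induction.** At stage $k$ we have a smooth map $g_k$ and a family of *active* latent cubes of side $\ell_k$ with disjoint interiors. Let $E_k$ be their complement in $[0,1]^d$, and put $\sigma_k=(g_k)_\#(\lambda_d|_{E_k})$. We maintain three properties.

(a) The map $g_k$ takes values in $[h_k/4,1-h_k/4]^n$. On each active cube it is constant and equals the center of a $k$-cell.

(b) We have $\sigma_k*\kappa_k\le\delta_k$ everywhere, where $\delta_k=C\sum_{l<k}(t_l+\varepsilon_l)$.

(c) There is an antisymmetric function $F$ on pairs of face-adjacent $k$-cells with

$$|F|\le\frac{h_k^n}{8nK},\qquad \sum_{\tilde Q}F(Q,\tilde Q)=(g_k)_\#\lambda_d(Q)-\mu(Q).$$

At stage $0$, let the active cubes tile $[0,1]^d$, and let $g_0$ equal the center of the data cube.

Note that $\delta_k\le C\varepsilon^{1/3}\le1$. Property (b) implies $\sigma_k(Q)\le C\delta_kh_k^n$ for every $k$-cell. By (c), the total volume $a(Q)$ of the active cubes mapped to $Q$ therefore satisfies

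$$h_k^n/(2K)\le a(Q)\le2Kh_k^n.\tag{6}$$

**Spreading the inactive mass.** Fix a smooth $\varphi$, supported in $(-1,1)^d$, with $\sum_{I\in\mathbb Z^d}\varphi(\cdot-I)^2=1$. Take independent $\xi_I\sim\gamma_n$ and set

$$v(z)=\frac{h_{k+1}}4\tanh\Big(\sum_I\varphi(z/\ell_k-I)\,\xi_I\Big),\qquad X(y)=\int_{E_k}\kappa_{k+1}\big(y-g_k(z)-v(z)\big)\,dz.$$

For every $z$, the vector $v(z)$ has density $\kappa_k$. Hence $\mathbb EX=\sigma_k*\kappa_k*\kappa_{k+1}\le\delta_k$.

Split the integral over the cubes of the grid $\ell_k\mathbb Z^d$. By (5), each term lies in $[0,Ct_k^3]$. Group the cubes into $2^d$ classes by the parities of their indices. Within a class the terms are independent, and their variances sum to at most $Ct_k^3\delta_k$. Bernstein's inequality gives

$$\mathbb P\big(X(y)>\delta_k+t_k\big)\le Ce^{-c/t_k}.$$

The function $X$ is $Ch_k^{-n-1}$-Lipschitz and is supported in $[-1,2]^n$. A net of spacing $t_kh_k^{n+1}$ there has at most $Ct_k^{-C}$ points. For small $\varepsilon$, a union bound shows that, with probability greater than $1/2$,

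$$X\le\delta_k+Ct_k\quad\text{everywhere}.\tag{7}$$

Also, with probability greater than $1/2$, all the $\xi_I$ that affect $[0,1]^d$ have norm at most $C\sqrt{\log(2/\ell_k)}$. Fix an outcome with both properties.

**Moving the active mass.** Send the amount $F(Q,\tilde Q)_+$ from each $k$-cell $Q$ to each neighbor $\tilde Q$. By (6), $Q$ has enough active mass for this. It then holds exactly $\mu(Q)-\sigma_k(Q)$.

Give each $(k+1)$-cell $Q'\subset Q$ the amount $\mu(Q')-\sigma_k(Q')$, which is nonnegative for small $\varepsilon$. We obtain a plan $\pi(Q,Q')\ge0$ with marginals $a(Q)$ and $\mu(Q')-\sigma_k(Q')$. Each $Q$ has at most $C$ destinations, all within distance $Ch_k$.

Cut each active cube into $2^{qd}$ equal cubes $J$. Assign those belonging to $Q$ to its destinations so that each assigned volume differs from $\pi(Q,Q')$ by at most $\ell_k^d$. Let $c_J$ be the center of the destination of $J$.

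The new active cubes are the cubes $J$, shrunk concentrically by the factor $1-\varepsilon_k$. Choose smooth cutoffs $0\le\psi_J\le1$, supported inside $J$ and equal to $1$ on the shrunken cube, with $|\nabla^m\psi_J|\le C(\varepsilon_k\ell_k)^{-m}$ for $m\le\lceil s\rceil$. Define

$$g_{k+1}=\Big(1-\sum_J\psi_J\Big)(g_k+v)+\sum_J\psi_Jc_J.$$

**Checking the properties.** Property (a) follows by convexity, since $h_k\ge2h_{k+1}$.

On $E_k$ we have $g_{k+1}=g_k+v$. The newly inactive volume belonging to any $k$-cell is at most $C\varepsilon_kh_k^n$, and its image stays within $Ch_k$ of that cell. In total, it contributes at most $C\varepsilon_k$ to $\sigma_{k+1}*\kappa_{k+1}$. Together with (7), this proves (b).

For (c), start from the identity $\mu(Q')=\sigma_k(Q')+\sum_Q\pi(Q,Q')$. The cell masses of $(g_{k+1})_\#\lambda_d$ arise from these by rounding the plan, moving the newly inactive mass, and shifting the old inactive mass by $v$. For each $k$-cell, the three changes move mass at most $C(\varepsilon_k+\delta_k)h_k^n$, within distance $Ch_k$ of that cell.

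Route these movements along shortest paths of adjacent $(k+1)$-cells. Each adjacent pair carries at most $C(\varepsilon_k+\delta_k)h_{k+1}^n$. For small $\varepsilon$, this is at most $h_{k+1}^n/(8nK)$. The reversed flow satisfies (c).

**Convergence.** Since $g_k$ is constant on each $J$, we have

$$|\nabla^m(g_{k+1}-g_k)|\le C_\varepsilon h_k2^{(q+\eta)km},\qquad 0\le m\le\lceil s\rceil,$$

where $C_\varepsilon$ may also depend on $\varepsilon$. Interpolation gives $\|g_{k+1}-g_k\|_s\le C_\varepsilon2^{-(p-s(q+\eta))k}$, which is summable. So $g_k$ converges to a map $g$ with the required norm.

For a $1$-Lipschitz test function $u$, replace $u$ by its values at the centers of the $k$-cells and use (c). This gives $|\int u(g_k)\,d\lambda_d-\int u\,d\mu|\le Ch_k$. Hence $g_\#\lambda_d=\mu$. □

### B.7 Failure Above the Critical Exponent

We use the following bound of Kolmogorov & Tikhomirov (1959). For $T\ge1$ and $0<\epsilon<1$, the maps $[-T,T]^d\to\mathbb R^n$ with $\|g\|_s\le R$ can be covered by $\exp(CT^d\epsilon^{-d/s})$ uniform balls of radius $\epsilon$, where $C=C(n,d,s,R)$.

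*Proof of theorem 5.1(ii).* Let $\mathcal X$ be the space of continuous probability densities on $[0,1]^n$ with values in $[K^{-1/2},K^{1/2}]$. It is complete in the uniform norm. Let $\mathcal X_R$ be the closure of the set of those with a generator satisfying $\|g\|_s\le R$.

Such generators take values in $[0,1]^n$. Under the Gaussian prior, the complement of $[-T,T]^d$ has mass at most $\epsilon$ for $T=C\log(2/\epsilon)$. For either prior, the logarithm of the $\epsilon$-covering number of $\mathcal X_R$ in the Wasserstein distance $W_1$ is therefore at most $C\epsilon^{-d/s}\log^d(2/\epsilon)$. This is $o(\epsilon^{-n})$.

Every nonempty open subset of $\mathcal X$ contains a density $\rho$ that satisfies both bounds strictly. Fix a nonzero smooth function $u$ of mean zero with compact support in $(0,1)^n$. Let $u_Q$ be its copies on the grid cubes of side $h$. For a small $t>0$ independent of $h$, the open set contains every density

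$$\rho+t\sum_Qb_Qu_Q,\qquad b_Q\in\{-1,1\}.$$

By the Varshamov–Gilbert bound, for small $h$ there are $2^{h^{-n}/8}$ sign vectors that pairwise differ in at least one eighth of their entries. For two of them, $b$ and $b'$, test against the $C$-Lipschitz function $h\sum_Q(b_Q-b'_Q)u_Q$. The two densities are at $W_1$-distance at least $cth$.

Letting $h\to0$ shows that $\mathcal X_R$ has empty interior. By Baire's theorem, $\bigcup_{R\in\mathbb N}\mathcal X_R\ne\mathcal X$. □

## C Discussions

**Scope.** Our theorems concern the existence of generators. They do not show that training finds them, and we report no experiments. The generators of theorems 4.1 and 4.2 are Lipschitz. Theorem 5.1 gives differentiable ones for densities on the cube, but we do not claim that its constant is polynomial in $n$.

**Constants.** We have not optimized the powers of $n$ and $K$. The main question left open is whether the constant in theorem 4.2 can be independent of $n$, possibly with more latent coordinates.

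**Endpoints.** Theorem 3.1 does not exclude Lipschitz generators from $\gamma_n$ that have infinite fibers. At the critical exponent $s=d/n$, we decide only the case $d=n\ge2$ with the uniform prior, where exact generation can fail.
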